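\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Lv}{\mathcal{L}_{\mathrm{var}}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}

\title{A Sharp Finite-Sample Variational Principle for\\ Learning from Positive and Unlabeled Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The variational principle of Chen, Liu, Wang, Zhao and Wu identifies the Kullback--Leibler error of a positive-unlabeled (PU) classifier with its excess in a loss that does not involve the class prior. It is a statement about distributions, and does not say how much of this loss can be removed with finitely many observations. In this paper we prove a finite-sample version with the optimal leading constant. Given $M$ positive points, $N$ unlabeled points and $K$ arbitrary candidate classifiers, we construct a classifier whose expected error exceeds that of the best candidate by at most
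\[
(1+o(1))\Big(\frac1M+\frac1{\pi_PN}\Big)\log K
\]
as $K,M,N\to\infty$, where $\pi_P$ is the class prior. The method is not given $\pi_P$. It needs no anchor set, no correct model and no lower bound on the candidates. A matching lower bound, with the same constant $1$, holds even when $\pi_P$ is known and the model is correct. By contrast, every rule that selects a candidate or combines the candidates linearly can have an excess of order $(\pi_PN)^{-1/2}$.
\end{abstract}

\section{Introduction}

A binary classifier often has to be trained when only one of the two classes has been annotated. Confirmed frauds and known disease genes are recorded, for instance, while the remaining cases are an unlabeled mixture of both classes. In \emph{positive-unlabeled} (PU) learning one observes $M$ points from the positive density $f_P$ and $N$ points from the marginal density $f$. Methods that rewrite the supervised risk \cite{duplessis,kiryo} require the class prior $\pi_P$, which is usually estimated in a separate step under an irreducibility condition \cite{blanchard,garg}.

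Chen et al.\ \cite{chen} showed that this step can be bypassed. To a classifier $\Phi:\mathbb R^d\to[0,1]$ they attach the density $f_\Phi=\Phi f/\E_f[\Phi]$ and the loss
\[
\Lv(\Phi)=\log\E_f[\Phi(x)]-\E_{f_P}[\log\Phi(x)].
\]
Their main theorem \cite[Theorem 3]{chen} states that, with $\Phi^*(x)=\mathbb P(y=+1\mid x)$,
\begin{equation}\label{eq:identity}
\KL(f_P\|f_\Phi)=\Lv(\Phi)-\Lv(\Phi^*).
\end{equation}
Their method, variational PU (VPU) learning, minimizes a regularized empirical version of $\Lv$. Its statistical guarantee \cite[Theorem 6]{chen} is consistency, without a rate, for a model that contains $\Phi^*$.

\paragraph{Problems of finite samples}
By \eqref{eq:identity}, a learner who knows $f_P$ and $f$ can attain the smallest error in any model without knowing $\pi_P$. Three difficulties appear when only samples are available. First, the loss is unbounded, and both of its terms can be dominated by regions that contain no observation. Second, the normalizer $\E_f[\Phi]$ has an estimation error of order $N^{-1/2}$, which carries over to every linear combination of the candidates (Proposition \ref{prop:linear}). Third, the natural scale of the unlabeled noise is $1/\pi_P$, so a truncation level or a learning rate tuned in the usual way would bring the class prior back.

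\paragraph{Contributions}
We determine \emph{the price of replacing the distributions in the variational principle by samples}, and show that to first order it is the same whether or not the class prior is known. Put
\[
\tau=\frac1M+\frac1{\pi_PN}.
\]
Theorem \ref{thm:main} is an oracle inequality in which the right side of \eqref{eq:identity} appears with coefficient one, followed by an explicit remainder. For $K$ candidates the remainder is $O(\tau\log K)$ for all $K\ge2$ and all sample sizes, and it is $(1+o(1))\tau\log K$ as $K,M,N\to\infty$. The theorem also covers unbounded density ratios. Theorem \ref{thm:minimax} shows that both the rate and the constant $1$ are optimal. To our knowledge, an inequality with a remainder of this order for arbitrary candidates was previously available only when $f$ is known. Table \ref{tab} summarizes the comparison.

\begin{table}[h]
\centering
\caption{Guarantees relative to the best of $K$ candidates. In the second row the error is a Bregman divergence and the constants depend on bounds for the model.}\label{tab}
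\small
\begin{tabular}{lccc}
\toprule
Method & Unknown $f$ & Arbitrary candidates & Remainder\\
\midrule
VPU \cite{chen} & $\checkmark$ & $\times$ & no rate\\
Bregman minimization \cite{kato,nakajima} & $\checkmark$ & $\times$ & $O\big(\sqrt{\log K/\min\{M,N\}}\big)$\\
Progressive mixture \cite{yang,catoni,jrt} & $\times$ & $\checkmark$ & $\log K/(M+1)$\\
This paper & $\checkmark$ & $\checkmark$ & $(1+o(1))\,\tau\log K$\\
\bottomrule
\end{tabular}
\end{table}

\section{Problem setting and notations}

Features $x\in\mathbb R^d$ and labels $y\in\{-1,+1\}$ have a joint law with $\pi_P=\mathbb P(y=+1)>0$. We write $P$ and $Q$ for the laws with densities $f_P$ and $f$, and $P[g]$, $Q[g]$ for the corresponding means of a function $g$. The density ratio $r=f_P/f$ satisfies $r=\Phi^*/\pi_P\le1/\pi_P$. A \emph{classifier} is a measurable function $\Phi:\mathbb R^d\to[0,1]$. Its loss and its error may be infinite, and we set both to $+\infty$ if $Q[\Phi]=0$. Logarithms are natural, and $\log_+=\max\{\log,0\}$.

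\begin{assumption}\label{ass:sample}
The sets $\mathcal P$ and $\mathcal U$ are independent. They consist of $M\ge1$ i.i.d.\ points from $f_P$ and $N\ge1$ i.i.d.\ points from $f$, respectively.
\end{assumption}

\begin{assumption}\label{ass:anchor}
$Q(\Phi^*=1)\ge a_0$ for some $a_0>0$.
\end{assumption}

These are the two assumptions of \cite{chen}, with a name given to the mass of the anchor set. Our main theorem uses only the first. The second serves to fix the scale of the classifier in Proposition \ref{prop:scale}.

We are given candidate classifiers $\Phi_1,\dots,\Phi_K$ and weights $w_k>0$ with $\sum_kw_k\le1$. The candidates can be networks trained on other data, or the elements of a net of a larger model.

\section{Finite-sample variational PU learning}

\subsection{Variational principle}

The method of Section \ref{sec:method} takes the two samples, the candidates, the weights and a splitting fraction $\eps$. It has the following guarantee.\footnote{All proofs are in the Supplementary Material.}

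\begin{thm}\label{thm:main}
Let $1/\eps\ge4$ be an integer and put $\kappa=(1+20\eps)\big(1+\sqrt{1/M+1/N}\big)$. Under Assumption \ref{ass:sample}, the output $\hat\Phi$ of Algorithm 1 satisfies, for every $k$,
\begin{equation}\label{eq:main}
\E\,\KL(f_P\|f_{\hat\Phi})\le\Lv(\Phi_k)-\Lv(\Phi^*)
+\kappa\Big(\frac1M+\frac1{\pi_PN}\Big)\log\frac e{w_k}+\frac5{\eps^3\pi_PN}.
\end{equation}
More generally, let the samples come from any two laws $P\ll Q$, and put $\rho(B)=P[\log_+(r/B)]$. The same output satisfies, for every $k$ and every $B>0$,
\begin{equation}\label{eq:general}
\E\,\KL(f_P\|f_{\hat\Phi})\le\KL(f_P\|f_{\Phi_k})
+\kappa\Big(\frac1M+\frac BN\Big)\log\frac e{w_k}+\frac{5B}{\eps^3N}+\frac{21\rho(B)}\eps.
\end{equation}
The expectations are over the samples and the randomization of the algorithm.
\end{thm}

Take $K\ge2$ and $w_k=1/K$. The choice $\eps=1/4$ makes the remainder in \eqref{eq:main} at most an absolute constant times $\tau\log K$. The choice $1/\eps=4+\lfloor(\log K)^{1/4}\rfloor$ makes it at most
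\begin{equation}\label{eq:upper}
\big(1+C(\log K)^{-1/4}\big)\big(1+\sqrt\tau\big)\,\tau\log K
\end{equation}
for an absolute constant $C$. Neither choice involves $\pi_P$. For fixed candidates the remainder vanishes as $M,N\to\infty$, and we recover the error that \eqref{eq:identity} promises to a learner who knows both distributions.

\begin{rem}
The algorithm is not given $B$, so \eqref{eq:general} can be optimized over $B$ afterwards. This improves on \eqref{eq:main} when $r$ is large only on a sufficiently small part of the positive class. It also applies to heavy-tailed ratios. If $P[r^\gamma]\le A$ for some $\gamma>0$, then $\rho(B)\le AB^{-\gamma}/\gamma$. With $\eps=1/4$ the remainder is then of order $\log K/M+(\log K/N)^{\gamma/(1+\gamma)}$, with a constant depending on $A$ and $\gamma$.
\end{rem}

\begin{rem}
If $|\log\Phi-\log\Phi'|\le1/M$ everywhere, then the losses of $\Phi$ and $\Phi'$ differ by at most $2/M$. Consider a fixed model in which $\log\Phi$ is Lipschitz, uniformly in $x$, in a bounded parameter of dimension $D$. Applied to a net, Theorem \ref{thm:main} bounds the error by its infimum over the whole model plus $O(\tau D\log(2M))$. The model need not contain $\Phi^*$.
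\end{rem}

\subsection{Aggregated learning method}\label{sec:method}

The method has three stages. The first turns each candidate into an estimate $h_k$ of $r$. The query point is included in the empirical normalizer, which limits the effect of a peak that the sample has missed. The second stage caps $h_k$ at a level $b_k$ above which the data show little gain. The third stage merges the capped functions in increasing order of their caps, each at its own temperature. The merge is a power mean. It is close to an arithmetic mean when unlabeled data are abundant, and close to a geometric mean when positive data are abundant.

\medskip
\noindent\textbf{Algorithm 1} (Aggregated VPU)
\begin{enumerate}
\item \emph{Split.} Divide $\mathcal U$ into $\mathcal U_0,\mathcal U_1,\mathcal U_2$ with $|\mathcal U_0|=n_0=\lfloor\eps N\rfloor$ and $|\mathcal U_1|=n=\lceil\eps N\rceil$. Divide $\mathcal P$ into $\mathcal P_1,\mathcal P_2$ with $|\mathcal P_1|=m=\lceil\eps M\rceil$. Put $M'=|\mathcal P_2|+1$ and $N'=|\mathcal U_2|+1$.

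\item \emph{Normalize.} With $0/0=0$, let
\[
h_k(x)=\frac{(n_0+1)\Phi_k(x)}{\Phi_k(x)+\sum_{u\in\mathcal U_0}\Phi_k(u)}.
\]

\item \emph{Cap.} Let $\hat P,\hat Q$ be the empirical laws of $\mathcal P_1,\mathcal U_1$. Put $b_0=\eps N/M$ and
\[
\lambda_k=\frac{\max\{\eps^{-3},\eps\log(e/w_k)\}}N,\qquad
b_k=b_0+(1+\eps)\sup_{s>0}\frac{\hat P(h_k>s)}{\hat Q(h_k>s)+\lambda_k},\qquad
g_k=\min\{h_k,b_k\}.
\]
Relabel the candidates so that $b_1\le\dots\le b_K$. Put $\theta_k=1/M'+b_k/N'$ and $\alpha_k=1/(M'\theta_k)$.

\item \emph{Interleave.} Draw $t$ uniformly from $\{1,\dots,M'+N'\}$. Independently, draw i.i.d.\ signs $z_1,z_2,\dots$ with $\Pr(z_i=+)=M'/(M'+N')$. Redraw both until $z_1,\dots,z_{t-1}$ contain fewer than $M'$ plus signs and fewer than $N'$ minus signs. For $i<t$, let $x_i$ be the next unused point of $\mathcal P_2$ if $z_i=+$, and of $\mathcal U_2$ otherwise.

\item \emph{Aggregate.} Let $\ell(v,+)=-(\log v)/M'$ and $\ell(v,-)=v/N'$. For $i=1,\dots,t$, set $G_{0,i}\equiv b_0$ and, for $k=1,\dots,K$,
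\[
p_{k,i}=\frac{w_ke^{-L_{k,i-1}/\theta_k}}{w_ke^{-L_{k,i-1}/\theta_k}+e^{-S_{k-1,i-1}/\theta_k}},\qquad
G_{k,i}=\big((1-p_{k,i})G_{k-1,i}^{\alpha_k}+p_{k,i}\,g_k^{\alpha_k}\big)^{1/\alpha_k}.
\]
Here $L_{k,i}=\sum_{j\le i}\ell(g_k(x_j),z_j)$ and $S_{k,i}=\sum_{j\le i}\ell(G_{k,j}(x_j),z_j)$ are cumulative losses.

\item \emph{Output} $\hat\Phi=G_{K,t}/b_K$.
\end{enumerate}

The output takes values in $(0,1]$. Each draw in Step 4 is accepted with probability at least $1/2$ (Section \ref{app:agg}). Apart from sorting, training takes $O(K(M+N))$ expected operations and candidate evaluations. A prediction takes $O(K)$.

\subsection{Comparison with related work}

The loss $\Lv$ is the Donsker--Varadhan form of the Kullback--Leibler objective for density ratio estimation. Rates for empirical minimizers of that objective were obtained in \cite{sugiyama,nwj} under boundedness and entropy conditions. Bregman objectives are treated in \cite{kato} and applied to PU learning in \cite{nakajima}. The general bounds there rest on Rademacher complexities and give square-root remainders for finite models. Xu, Yu and Huang \cite{xu} allow unbounded ratios, under smoothness and sub-exponential tail conditions, and bound the squared error. Zellinger et al.\ \cite{zellinger} and Gruber et al.\ \cite{gruber} select or aggregate ratio estimators so as to adapt to unknown smoothness. Theorem \ref{thm:main} instead compares with arbitrary candidates in the Kullback--Leibler error itself.

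The closest result is the progressive mixture inequality of Yang and Catoni \cite{yang,catoni}; see also \cite{jrt}, and \cite{lecue} for lower bounds. If $f$ were known, it could be applied to the densities $f_{\Phi_k}$ and would give the remainder $\log K/(M+1)$. For that one-sample problem, Butucea et al.\ \cite{butucea} study geometric mixtures, and Compton et al.\ \cite{compton} determine the optimal high-probability rate for arbitrary densities when the model is correct. When $f$ is unknown, a progressive mixture with estimated normalizing constants is still a linear combination of the candidates, so Proposition \ref{prop:linear} rules it out.

Several of our ingredients are borrowed. The normalizer in Step 2 and its exchangeability property come from the InfoNCE bound \cite{oord,poole}. The statistic in Step 3 resembles those used for mixture proportion estimation \cite{blanchard,garg}, although $1/b_k$ need not be close to $\pi_P$. Each merge in Step 5 is an instance of Vovk's aggregating algorithm \cite{vovk}, with unequal initial weights that protect a benchmark, in the spirit of \cite{sani}. Online learning has been applied to density ratios in \cite{zhang}. The lower bound uses the strong converse argument of channel coding \cite{verdu}, in a manner similar to all-or-nothing results \cite{reeves}.

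\section{Theoretical analysis}

We first show that the remainder in Theorem \ref{thm:main} is optimal. Define the minimax excess error
\[
\mathcal E(M,N,\pi_P,K)=\sup_{\Phi_1,\dots,\Phi_K}\ \inf_{\hat\Phi}\ \sup_{(f_P,f)}
\Big\{\E\,\KL(f_P\|f_{\hat\Phi})-\min_k\KL(f_P\|f_{\Phi_k})\Big\}.
\]
The inner supremum is over PU problems with class prior $\pi_P$ for which the minimum is finite. The infimum is over all possibly randomized learning rules, which may use $\pi_P$.

\begin{thm}\label{thm:minimax}
Let $K\ge2$ and $\tau\log K\le(1-\pi_P)^2/200$. Then
\[
\mathcal E(M,N,\pi_P,K)\ge\max\Big\{\frac\tau{512},\ \Big(1-18(\log K)^{-1/3}-6\sqrt{\tau\log K}\Big)\tau\log K\Big\}.
\]
This holds already for problems in which $\Phi^*$ is one of the candidates and Assumption \ref{ass:anchor} holds with $a_0=\pi_P/2$. Consequently, $\mathcal E$ is within absolute constant factors of $\tau\log K$ throughout this range, and
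\[
\mathcal E(M,N,\pi_P,K)=(1+o(1))\Big(\frac1M+\frac1{\pi_PN}\Big)\log K
\]
whenever $K\to\infty$, $\tau\log K\to0$ and $\pi_P$ stays bounded away from $1$. Algorithm 1 attains this value without knowing $\pi_P$.
\end{thm}

The ratio $M/N$ is unrestricted, and $\pi_P$ may tend to zero. Some condition near $\pi_P=1$ is necessary, since the constant classifier has error at most $\log(1/\pi_P)$.

The next result shows that a nonlinear step is needed. It applies to VPU over the candidates or their convex hull, with any regularizer, and to selection by validation.

\begin{prop}\label{prop:linear}
Let $\pi_P\le1/2$ and $\pi_PN\ge1$. There are two candidates and two PU problems, with class prior $\pi_P$ and the same $f_P$, such that the following holds for every $M$. Every rule whose output classifier is a linear combination of $\Phi_1$ and $\Phi_2$ satisfies, on one of the two problems,
\[
\E\,\KL(f_P\|f_{\hat\Phi})-\min_{k=1,2}\KL(f_P\|f_{\Phi_k})\ge\frac1{24\sqrt{\pi_PN}}.
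\]
\end{prop}

Finally, the error $\KL(f_P\|f_\Phi)$ does not depend on the scale of $\Phi$. Under Assumption \ref{ass:anchor} the scale can be read from the highest scores, as in \cite{elkan,chen,garg}. Using a quantile for this purpose turns Theorem \ref{thm:main} into a bound for $\Phi^*$ itself.

\begin{prop}\label{prop:scale}
Let Assumptions \ref{ass:sample} and \ref{ass:anchor} hold. Let $\hat s$ be the $\lceil a_0n'/2\rceil$-th largest value of $\hat\Phi$ on $n'\ge1$ further independent unlabeled points, and put $\tilde\Phi=\min\{\hat\Phi/\hat s,1\}$. Then
\[
\E\,Q\big[(\tilde\Phi-\Phi^*)^2\big]\le\frac{36\pi_P}{a_0}\,\E\,\KL(f_P\|f_{\hat\Phi})+2e^{-a_0n'/24}.
\]
\end{prop}

Suppose that $\Phi^*$ is one of $K\ge2$ candidates, and take $w_k=1/K$, $\eps=1/4$ and $n'=N$. The right side is then $O\big(a_0^{-1}(\pi_P/M+1/N)\log K\big)$. This is a quantitative counterpart of the consistency theorem in \cite{chen}. Only this rescaling uses $a_0$.

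\section{Conclusion}

We strengthened the variational principle for PU learning to a finite-sample oracle inequality for arbitrary candidates. Its remainder is minimax optimal, including the leading constant, and is attained without the class prior. The results are theoretical and hold in expectation. We have not optimized the lower-order terms, and we make no optimality claim for the tail term in \eqref{eq:general}. High-probability bounds, and efficient versions for models too large to enumerate, are left for future work.

\begin{thebibliography}{99}
\small
\bibitem{duplessis} M. C. du Plessis, G. Niu and M. Sugiyama, ``Analysis of learning from positive and unlabeled data,'' \emph{NIPS}, 2014.
\bibitem{kiryo} R. Kiryo, G. Niu, M. C. du Plessis and M. Sugiyama, ``Positive-unlabeled learning with non-negative risk estimator,'' \emph{NIPS}, 2017.
\bibitem{blanchard} G. Blanchard, G. Lee and C. Scott, ``Semi-supervised novelty detection,'' \emph{JMLR}, 2010.
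\bibitem{garg} S. Garg, Y. Wu, A. Smola, S. Balakrishnan and Z. Lipton, ``Mixture proportion estimation and PU learning: a modern approach,'' \emph{NeurIPS}, 2021.
\bibitem{chen} H. Chen, F. Liu, Y. Wang, L. Zhao and H. Wu, ``A variational approach for learning from positive and unlabeled data,'' \emph{NeurIPS}, 2020. arXiv:1906.00642.
\bibitem{kato} M. Kato and T. Teshima, ``Non-negative Bregman divergence minimization for deep direct density ratio estimation,'' \emph{ICML}, 2021.
\bibitem{nakajima} S. Nakajima and M. Sugiyama, ``Positive-unlabeled classification under class-prior shift: a prior-invariant approach based on density ratio estimation,'' arXiv:2107.05045.
\bibitem{yang} Y. Yang, ``Mixing strategies for density estimation,'' \emph{Ann. Statist.}, 2000.
\bibitem{catoni} O. Catoni, \emph{Statistical Learning Theory and Stochastic Optimization}. Springer, 2004.
\bibitem{jrt} A. Juditsky, P. Rigollet and A. B. Tsybakov, ``Learning by mirror averaging,'' \emph{Ann. Statist.}, 2008.
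\bibitem{sugiyama} M. Sugiyama, T. Suzuki, S. Nakajima, H. Kashima, P. von B\"unau and M. Kawanabe, ``Direct importance estimation for covariate shift adaptation,'' \emph{Ann. Inst. Statist. Math.}, 2008.
\bibitem{nwj} X. Nguyen, M. J. Wainwright and M. I. Jordan, ``Estimating divergence functionals and the likelihood ratio by convex risk minimization,'' \emph{IEEE Trans. Inform. Theory}, 2010.
\bibitem{xu} S. Xu, Z. Yu and J. Huang, ``Estimating unbounded density ratios: applications in error control under covariate shift,'' arXiv:2504.01031.
\bibitem{zellinger} W. Zellinger, S. Kindermann and S. V. Pereverzyev, ``Adaptive learning of density ratios in RKHS,'' arXiv:2307.16164.
\bibitem{gruber} L. Gruber, M. Holzleitner, S. Hochreiter and W. Zellinger, ``Minimax-optimal aggregation for density ratio estimation,'' \emph{ICLR}, 2026.
\bibitem{lecue} G. Lecu\'e, ``Lower bounds and aggregation in density estimation,'' \emph{JMLR}, 2006.
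\bibitem{butucea} C. Butucea, J.-F. Delmas, A. Dutfoy and R. Fischer, ``Optimal exponential bounds for aggregation of estimators for the Kullback--Leibler loss,'' arXiv:1601.05686.
\bibitem{compton} S. Compton, G. Lugosi, J. Mourtada, J. Qian and N. Zhivotovskiy, ``Ratio covers of convex sets and optimal mixture density estimation,'' arXiv:2602.16142.
\bibitem{oord} A. van den Oord, Y. Li and O. Vinyals, ``Representation learning with contrastive predictive coding,'' arXiv:1807.03748.
\bibitem{poole} B. Poole, S. Ozair, A. van den Oord, A. Alemi and G. Tucker, ``On variational bounds of mutual information,'' \emph{ICML}, 2019.
\bibitem{vovk} V. Vovk, ``A game of prediction with expert advice,'' \emph{J. Comput. System Sci.}, 1998.
\bibitem{sani} A. Sani, G. Neu and A. Lazaric, ``Exploiting easy data in online optimization,'' \emph{NIPS}, 2014.
\bibitem{zhang} Y.-J. Zhang, Z.-Y. Zhang, P. Zhao and M. Sugiyama, ``Adapting to continuous covariate shift via online density ratio estimation,'' \emph{NeurIPS}, 2023.
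\bibitem{verdu} S. Verd\'u and T. S. Han, ``A general formula for channel capacity,'' \emph{IEEE Trans. Inform. Theory}, 1994.
\bibitem{reeves} G. Reeves, J. Xu and I. Zadik, ``The all-or-nothing phenomenon in sparse linear regression,'' \emph{COLT}, 2019.
\bibitem{elkan} C. Elkan and K. Noto, ``Learning classifiers from only positive and unlabeled data,'' \emph{KDD}, 2008.
\bibitem{sw} G. R. Shorack and J. A. Wellner, \emph{Empirical Processes with Applications to Statistics}. Wiley, 1986.
\end{thebibliography}

\clearpage
\appendix
\part*{Supplementary Material}

\section{Analysis of aggregated VPU}

\subsection{Preliminaries}

Throughout this section $P\ll Q$, $B>0$ is fixed and $\rho=\rho(B)$. We may assume $\rho<\infty$, so that $P[\log r]$ is finite. For every classifier,
\begin{equation}\label{eq:id2}
\KL(f_P\|f_\Phi)=P[\log r]+\Lv(\Phi).
\end{equation}
In a PU problem $\Lv(\Phi^*)=-P[\log r]$, and \eqref{eq:id2} is \eqref{eq:identity}. For bounded $g\ge0$ we use the objective of \cite{nwj},
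\[
\J(g)=Q[g]-1-P[\log g]\in(-\infty,+\infty].
\]
Since $\Lv$ is scale invariant and $\log v\le v-1$,
\begin{equation}\label{eq:LJ}
\Lv(cg)\le\J(g)\qquad\text{for all }c>0.
\end{equation}
The split in Step 1 is possible because $m\le M$ and $n_0+n<2\eps N+1\le N+1$. It satisfies
\begin{equation}\label{eq:sizes}
n_0+1\ge\eps N,\quad n\ge\eps N,\quad m\ge\eps M,\quad M'\ge(1-2\eps)M,\quad N'\ge(1-2\eps)N.
\end{equation}

We use two standard facts \cite{sw}.
\begin{enumerate}
\item[(F1)] \emph{Quantile transform.} For a real function $h$ and a law $Q$ there is a nonincreasing function $\tilde h$ on $(0,1)$ such that $\tilde h(v)>s$ if and only if $v<Q(h>s)$. If $V$ is uniform, then $\tilde h(V)$ has the law of $h$ under $Q$. Moreover, $Q(h>\tilde h(v))\le v\le Q(h\ge\tilde h(v))$.
\item[(F2)] \emph{Reverse martingales.} Let $V_{(1)}\le\dots\le V_{(n)}$ be uniform order statistics, and let $F(v)$ be the fraction of them below $v$. Then $(F(v)/v)_{0<v\le1}$ and $((n+1)V_{(i)}/i)_{1\le i\le n}$ are reverse martingales with mean $1$. Their variances are at most $1/(nv)$ and $1/i$, respectively.
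\end{enumerate}

\subsection{Analysis of normalization}

\begin{prop}\label{prop:norm}
For every $k$, $\ \E\,\J(h_k)\le\Lv(\Phi_k)+B/(\eps N)+\rho$.
\end{prop}

\begin{proof}
Assume $\Lv(\Phi_k)<\infty$ and put $\varphi=\Phi_k/Q[\Phi_k]$. Then $\varphi>0$ holds $P$-almost surely, $Q[\varphi]=1$ and $-P[\log\varphi]=\Lv(\Phi_k)$. The function $h_k$ is unchanged if $\Phi_k$ is replaced by $\varphi$.

Add an independent point $x\sim Q$ to $\mathcal U_0$. The shares of the $n_0+1$ points in the total of $\varphi$ are exchangeable and sum to at most one. Hence $\E\,Q[h_k]\le1$.

For fixed $x$ with $\varphi(x)>0$, Jensen's inequality gives
\[
\E[-\log h_k(x)]\le-\log\varphi(x)+\log\frac{\varphi(x)+n_0}{n_0+1}
\le-\log\varphi(x)+\log\Big(1+\frac{\varphi(x)}{n_0+1}\Big).
\]
For $c\ge1$ and $v\ge0$ we have $\log(1+v)\le\log c+v/c$. Taking $c=\max\{1,r(x)/B\}$ gives
\[
P\Big[\log\Big(1+\frac\varphi{n_0+1}\Big)\Big]\le\rho+\frac{Q[\varphi\min\{r,B\}]}{n_0+1}\le\rho+\frac B{\eps N}.
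\]
Since $-\log h_k\ge-\log(n_0+1)$, the expectation and the integral over $P$ can be exchanged. Adding the bounds proves the claim.
\end{proof}

\subsection{Analysis of capping}

\begin{prop}\label{prop:cap}
For every $k$ in the original labeling, conditionally on $\mathcal U_0$,
\begin{align}
\E\,b_k&\le(1+6\eps)\Big(B+\frac\rho{\lambda_k}\Big)+\frac{3\eps N}M,\label{eq:cap1}\\
\E\,\J(g_k)&\le\J(h_k)+4\lambda_kB+\rho.\label{eq:cap2}
\end{align}
\end{prop}

\begin{proof}
Drop the index $k$, and put $A_s=\{h>s\}$ and $B'=B+\rho/\lambda$. By \eqref{eq:sizes}, $n\lambda\ge\eps^{-2}$ and $m\lambda\ge M/(\eps^2N)$.

\emph{Size of the cap.} Since $(1-B/r)_+\le\log_+(r/B)$, every measurable set $A$ satisfies
\begin{equation}\label{eq:dom}
P(A)\le BQ(A)+P[(1-B/r)_+]\le B'\max\{Q(A),\lambda\}.
\end{equation}
By (F1) we may assume that $\hat Q(A_s)=F(Q(A_s))$ and $\hat P(A_s)=F'(P(A_s))$ for all $s$. Here $F$ and $F'$ are as in (F2), for independent uniform samples of sizes $n$ and $m$. Define the independent variables
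\[
R=\sup_{0\le v\le1}\frac{\max\{v,\lambda\}}{F(v)+\lambda},\qquad R'=\sup_{v\ge B'\lambda}\frac{F'(v)}v.
\]
By \eqref{eq:dom} and the monotonicity of $F'$,
\[
\hat P(A_s)\le R'B'\max\{Q(A_s),\lambda\}\le RR'B'\big(\hat Q(A_s)+\lambda\big).
\]
Thus $b\le b_0+(1+\eps)RR'B'$.

Doob's $L^2$ inequality and (F2) give $\E R'\le1+2/\sqrt{mB'\lambda}$. This also holds if $B'\lambda>1$, since then $R'\le1$. Therefore
\[
B'\,\E R'\le B'+2\eps\sqrt{B'N/M}\le(1+\eps)B'+\eps N/M.
\]

To bound $R$, let $j_0=\eps^{-2}$, which is an integer, and set $V_{(0)}=0$ and $V_{(n+1)}=1$. If $V_{(j)}<v\le V_{(j+1)}$, then
\[
\frac v{F(v)+\lambda}\le\frac{nV_{(j+1)}}{j+j_0}.
\]
The right side is at most $1$ if $j+j_0\ge n$, and at most $(n+1)V_{(j+j_0)}/(j+j_0)$ otherwise. Hence
\[
R\le1+\max_{j_0\le i\le n}\Big|\frac{(n+1)V_{(i)}}i-1\Big|,
\]
where an empty maximum is zero. Doob's inequality gives $\E R\le1+2\eps$. For $\eps\le1/4$ we have $(1+\eps)^2(1+2\eps)\le1+6\eps$ and $(1+\eps)(1+2\eps)\le2$. This proves \eqref{eq:cap1}.

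\emph{Cost of the cap.} Assume $\J(h)<\infty$ and put $\Delta(s)=P(A_s)-sQ(A_s)$. By the layer-cake formula,
\begin{equation}\label{eq:layer}
\J(\min\{h,b\})-\J(h)=\int_b^\infty\Delta(s)\frac{\dd s}s\le\int_{b_0}^\infty\mathbf 1\{b\le s\}\,\Delta(s)_+\frac{\dd s}s.
\end{equation}
We have $\Delta(s)\le Q[(r-s)_+]\le P(r>s)$. So the range $s>B$ contributes at most $\int_B^\infty P(r>s)\dd s/s=\rho$.

Now fix $s\ge b_0$ with $\Delta(s)>0$. On the event $\{b\le s\}$,
\[
Z:=(1+\eps)\hat P(A_s)-s\hat Q(A_s)\le s\lambda.
\]
The mean $\bar Z=\Delta(s)+\eps P(A_s)$ of $Z$ is at least $\Delta(s)$ and at least $\eps P(A_s)$. Using $sQ(A_s)\le P(A_s)$, then \eqref{eq:sizes}, and then $1/M\le s/(\eps N)$, we get
\[
\operatorname{Var}Z\le P(A_s)\Big(\frac2m+\frac sn\Big)
\le\frac{\bar Z}{\eps^2}\Big(\frac2M+\frac sN\Big)
\le\frac{(2+\eps)\bar Zs}{\eps^3N}\le\frac94\bar Zs\lambda.
\]
If $\bar Z>4s\lambda$, Chebyshev's inequality gives
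\[
\Pr(b\le s)\le\frac{\operatorname{Var}Z}{(3\bar Z/4)^2}\le\frac{4s\lambda}{\bar Z}.
\]
Otherwise $\Delta(s)\le4s\lambda$. In both cases $\Delta(s)\Pr(b\le s)\le4s\lambda$. So the range $b_0\le s\le B$ contributes at most $4\lambda B$ to the expectation of \eqref{eq:layer}. This proves \eqref{eq:cap2}.
\end{proof}

\subsection{Analysis of aggregation}\label{app:agg}

The following inequality is the source of the leading constant.

\begin{prop}\label{prop:mix}
Let $b>0$, $\theta=1/M'+b/N'$ and $\alpha=1/(M'\theta)$. For $v_0,v_1\in[0,b]$ and $p\in[0,1]$, put $v=((1-p)v_0^\alpha+pv_1^\alpha)^{1/\alpha}$. Then, for both signs $z$,
\[
e^{-\ell(v,z)/\theta}\ge(1-p)e^{-\ell(v_0,z)/\theta}+p\,e^{-\ell(v_1,z)/\theta}.
\]
\end{prop}

\begin{proof}
For $z=+$ we have $e^{-\ell(v,+)/\theta}=v^\alpha$, so equality holds. For $z=-$, put $\beta=1/(N'\theta)$, so that $\alpha+\beta b=1$. Then $e^{-\ell(v,-)/\theta}=\chi(v^\alpha)$ with $\chi(u)=\exp(-\beta u^{1/\alpha})$. For $0<u\le b^\alpha$,
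\[
\chi''(u)=\frac\beta{\alpha^2}\,u^{1/\alpha-2}\chi(u)\big(\beta u^{1/\alpha}-(1-\alpha)\big)\le0.
\]
Thus $\chi$ is concave on $[0,b^\alpha]$, which is the claim.
\end{proof}

\begin{prop}\label{prop:agg}
There is a number $\zeta$, depending only on $M'$ and $N'$, such that
\[
1\le1/\zeta\le\min\big\{2,\ 1+\sqrt{1/M+1/N}\big\}
\]
and, conditionally on $\mathcal U_0,\mathcal U_1,\mathcal P_1$, for every $k$,
\[
\E\,\J(G_{K,t})\le\J(g_k)+\frac{\Gamma_k}\zeta,\qquad\Gamma_k=\theta_k\log\frac1{w_k}+\sum_{j=1}^Kw_j\theta_j.
\]
\end{prop}

\begin{proof}
Assume $\J(g_k)<\infty$. For the analysis, extend $\mathcal P_2$ and $\mathcal U_2$ to infinite i.i.d.\ sequences, and run the recursion of Step 5 on unconditioned i.i.d.\ signs. The pairs $(x_i,z_i)$ are then i.i.d., and every fixed bounded $g\ge0$ satisfies
\begin{equation}\label{eq:unbiased}
\E\,\ell(g(x_i),z_i)=\frac{\J(g)+1}{M'+N'}.
\end{equation}
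Let $T$ be the first time at which $M'$ plus signs or $N'$ minus signs have occurred, so $T<M'+N'$. Step 4 accepts exactly when $t\le T$, which has probability $\zeta:=\E T/(M'+N')$. On this event $G_{K,t}$ uses none of the added points.

\emph{A pathwise bound.} By induction, every $S_{j,i}$ is finite, $p_{j,i}<1$ and $0<G_{j,i}\le b_j$. The last inequality uses $b_0\le b_1\le\dots\le b_K$. Fix $j\ge1$ and put
\[
W_i=w_je^{-L_{j,i}/\theta_j}+e^{-S_{j-1,i}/\theta_j}.
\]
Proposition \ref{prop:mix} gives $W_i/W_{i-1}\le\exp(-\ell(G_{j,i}(x_i),z_i)/\theta_j)$. Since $W_0=1+w_j\le e^{w_j}$, multiplying these inequalities yields
\[
S_{j,i}\le w_j\theta_j-\theta_j\log W_i\le w_j\theta_j+\min\Big\{S_{j-1,i},\ L_{j,i}+\theta_j\log\frac1{w_j}\Big\}.
\]
Use the first term of the minimum for $j>k$ and the second for $j=k$. This gives
\begin{equation}\label{eq:regret}
S_{K,T}\le L_{k,T}+\Gamma_k.
\end{equation}

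\emph{Expectations.} The event $\{i\le T\}$ and the function $G_{K,i}$ depend only on the rounds before $i$. All losses are bounded below, those of $g_k$ are integrable, and $T$ is bounded. Hence \eqref{eq:unbiased} and \eqref{eq:regret} imply
\[
\frac1{M'+N'}\,\E\sum_{i=1}^T\big(\J(G_{K,i})-\J(g_k)\big)\le\Gamma_k.
\]
The left side equals $\zeta\,\E[\J(G_{K,t})-\J(g_k)\mid t\le T]$. The event $\{t\le T\}$ is independent of the two samples, so this conditional law is the one produced by Step 4.

\emph{The acceptance probability.} Let $M'X$ and $N'Y$ be the numbers of plus and minus signs up to time $T$, and put $\sigma^2=1/M'+1/N'$. The difference $X-Y$ is a stopped sum of i.i.d.\ centered increments with variance $\sigma^2/(M'+N')$. Wald's identities give $\E X=\E Y=\zeta$ and $\E(X-Y)^2=\zeta\sigma^2$. Since $\max\{X,Y\}=1$,
\[
1=\zeta+\tfrac12\E|X-Y|\le\zeta+\tfrac12\sigma\sqrt\zeta.
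\]
As $\sigma\le\sqrt2$, this forces $\zeta\ge1/2$. Dividing by $\zeta$ then gives $1/\zeta\le1+\sigma/\sqrt2$. Finally, $\sigma^2\le2(1/M+1/N)$ by \eqref{eq:sizes}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

The bound in Proposition \ref{prop:agg} does not depend on how the candidates are labeled, so we return to the original labels. Write $\bar\tau=1/M+B/N$ and $c_j=\log(e/w_j)\ge1$. By \eqref{eq:sizes}, \eqref{eq:cap1} and $N\lambda_j\ge\eps c_j$,
\[
\E\,\theta_j\le\frac{1+6\eps}{1-2\eps}\Big(\bar\tau+\frac\rho{N\lambda_j}\Big)\le(1+16\eps)\bar\tau+\frac{5\rho}{\eps c_j}.
\]
Since $\sum_jw_j\le1$, it follows that $\E\,\Gamma_k\le(1+16\eps)\bar\tau c_k+10\rho/\eps$. Therefore
\[
\frac{\E\,\Gamma_k}\zeta\le(1+16\eps)\big(1+\sqrt{1/M+1/N}\big)\bar\tau c_k+\frac{20\rho}\eps.
\]
Propositions \ref{prop:norm} and \ref{prop:cap}, together with $N\lambda_k\le\eps^{-3}+\eps c_k$, give
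\[
\E\,\J(g_k)\le\Lv(\Phi_k)+4\eps\bar\tau c_k+\frac{5B}{\eps^3N}+2\rho.
\]
Combining the last two displays with Proposition \ref{prop:agg} and \eqref{eq:LJ}, we obtain
\[
\E\,\Lv(\hat\Phi)\le\Lv(\Phi_k)+\kappa\bar\tau c_k+\frac{5B}{\eps^3N}+\frac{21\rho}\eps.
\]
By \eqref{eq:id2}, this is \eqref{eq:general}. In a PU problem $\rho(1/\pi_P)=0$, and taking $B=1/\pi_P$ gives \eqref{eq:main}. \qed

\section{Lower bounds and recovery of the scale}

\subsection{Proof of Theorem \ref{thm:minimax}}

\paragraph{Construction}
Put $H=\log K$ and $\delta_0=\sqrt{2\tau H}$, so that $\delta_0\le(1-\pi_P)/10$. For a number $I\in(0,H]$ to be chosen, let
\[
a=\frac{\sqrt{2I/\tau}}M,\qquad a'=\frac{\sqrt{2I/\tau}}{\pi_PN},\qquad\delta=a+a'=\sqrt{2\tau I}\le\delta_0,\qquad q=\pi_P\frac{1+a}{1-a'}.
\]
Then $Ma^2+\pi_PNa'^2=2I$ and $q\le\min\{1,(1+2\delta)\pi_P\}$.

Let $\mu$ and $\mu'$ be the uniform laws on two disjoint unit cubes $\Omega$ and $\Omega'$. For $\xi:\Omega\to\{-1,1\}$ with $\mu[\xi]=0$, define
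\[
P_\xi=(1+a\xi)\mu,\qquad Q_\xi=q(1-a'\xi)\mu+(1-q)\mu',\qquad
\Phi_\xi=\frac{(1-a')(1+a\xi)}{(1+a)(1-a'\xi)}\,\mathbf 1_\Omega.
\]
We have $\Phi_\xi=\pi_P\dd P_\xi/\mathrm dQ_\xi\le1$. So this is a PU problem with class prior $\pi_P$ and Bayesian classifier $\Phi_\xi$. Moreover, $\Phi_\xi=1$ on $\{\xi=1\}$, which has $Q_\xi$-mass $\pi_P(1+a)/2$. Write $\mathcal L_\xi$ for the variational loss in this problem. Pinsker's inequality gives
\begin{equation}\label{eq:best}
\mathcal L_\xi(\Phi_\xi)=\log q-\KL\big((1+a\xi)\mu\,\|\,(1-a'\xi)\mu\big)\le\log q-\delta^2/2.
\end{equation}

\paragraph{Reduction to a posterior mean}
Let $\Phi$ be a classifier. If $\log\Phi$ is not $\mu$-integrable, its loss is infinite for every $\xi$. Otherwise put
\[
\nu=\Phi/\mu[\Phi],\qquad\psi(v)=v-1-\log v\ge0,\qquad u=\mu[\xi\nu]=\mu[\xi(\nu-1)].
\]
Then $|u|\le1$, and $u^2\le2\KL(\mu\|\nu\mu)=2\mu[\psi(\nu)]$ by Pinsker's inequality. We use $Q_\xi[\Phi]\ge q\mu[\Phi](1-a'u)$, and $\log(1-s)\ge-s-s^2$ for $|s|\le1/2$. This gives
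\begin{align*}
\mathcal L_\xi(\Phi)-\log q
&\ge-a'u-a'^2u^2-\mu[(1+a\xi)\log\nu]\\
&=-\delta u-a'^2u^2+\mu[(1+a\xi)\psi(\nu)]\\
&\ge\tfrac12\,\mu\big[\psi(\nu)-2\delta\xi(\nu-1)\big],
\end{align*}
where the last step uses $1-a-2a'^2\ge1/2$.

Now draw $\xi$ uniformly from a finite family, and take the corresponding $\Phi_\xi$ as candidates. Let $\bar\xi$ be the posterior mean of the function $\xi$ given the data. The last bound is affine in $\xi$, so averaging it over the posterior replaces $\xi$ by $\bar\xi$. For $|s|\le1/2$,
\[
\inf_{v>0}\{\psi(v)-s(v-1)\}=s+\log(1-s)\ge-s^2.
\]
Hence the posterior mean of $\mathcal L_\xi(\Phi)-\log q$ is at least $-2\delta^2\mu[\bar\xi^2]$ for every $\Phi$. Together with \eqref{eq:best}, this shows that every learning rule has average excess error
\begin{equation}\label{eq:bayes}
\E\big[\mathcal L_\xi(\hat\Phi)-\mathcal L_\xi(\Phi_\xi)\big]\ge\tau I\big(1-4\,\E\,\mu[\bar\xi^2]\big).
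\end{equation}

\paragraph{The likelihood ratio}
Let $\Pr_0$ be the law of the data under the pair $(\mu,\ q\mu+(1-q)\mu')$. The law $\Pr_\xi$ of the data in problem $\xi$ has density $\Lambda_\xi$ with respect to $\Pr_0$, where
\[
\log\Lambda_\xi=\sum_{x\in\mathcal P}\log(1+a\xi(x))+\sum_{x\in\mathcal U\cap\Omega}\log(1-a'\xi(x)).
\]
For $0\le s\le\delta\le1/10$ we have $|\log(1\pm s)|\le s/0.9$ and
\[
\tfrac12(1+s)\log(1+s)+\tfrac12(1-s)\log(1-s)=\sum_{j\ge1}\frac{s^{2j}}{2j(2j-1)}\le(1+\delta)\frac{s^2}2.
\]
Since $Ma^2+Nqa'^2\le2(1+2\delta)I$, it follows that
\begin{equation}\label{eq:moments}
\E_\xi\log\Lambda_\xi\le(1+4\delta)I,\qquad\operatorname{Var}_\xi\log\Lambda_\xi\le3I.
\end{equation}
Below, $\xi_1,\dots,\xi_K$ are the first $K$ Rademacher functions of the first coordinate on $\Omega$. They have mean zero and are orthonormal in $L^2(\mu)$.

\paragraph{Two problems}
Take the family $\{\xi_1,-\xi_1\}$ and $I=1/256$, and repeat candidates to obtain a list of length $K$. If $\omega_\pm$ are the posterior weights, then $\mu[\bar\xi^2]=(\omega_+-\omega_-)^2\le|\omega_+-\omega_-|$. The mean of the last quantity is the total variation distance between $\Pr_{\xi_1}$ and $\Pr_{-\xi_1}$. By \eqref{eq:moments} and Pinsker's inequality, each of these laws is within $\sqrt I$ of $\Pr_0$. So $\E\,\mu[\bar\xi^2]\le1/8$, and \eqref{eq:bayes} gives the bound $\tau/512$.

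\paragraph{Many problems}
Put $\gamma=H^{-1/3}$. We may assume $18\gamma+4\delta_0<1$, since otherwise the second claimed bound is not positive. Take the family $\{\xi_1,\dots,\xi_K\}$ and $I=(1-2\gamma-4\delta_0)H$, and write $k$ for $\xi_k$ in subscripts. With posterior weights $\omega_k$, orthonormality gives $\mu[\bar\xi^2]=\sum_k\omega_k^2$. Its mean is the expected posterior weight of the true index. For every $\Theta>0$, therefore,
\[
\E\,\mu[\bar\xi^2]=\frac1K\sum_k\E_k\,\omega_k
\le\frac1K\sum_k\big({\Pr}_k(\Lambda_k>\Theta)+\Theta\,\E_0\,\omega_k\big)
\le\max_k{\Pr}_k(\Lambda_k>\Theta)+\frac\Theta K.
\]
Choose $\Theta=e^{(1-\gamma)H}$. By \eqref{eq:moments}, $\E_k\log\Lambda_k\le I+4\delta_0H=(1-2\gamma)H$. Chebyshev's inequality bounds the first term by $3H/(\gamma H)^2=3\gamma$. The second term is $e^{-H^{2/3}}\le\gamma$. So the right side of \eqref{eq:bayes} is at least
\[
\tau H(1-2\gamma-4\delta_0)(1-16\gamma)\ge\tau H(1-18\gamma-4\delta_0).
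\]
Since $4\delta_0\le6\sqrt{\tau H}$, this is the second claimed bound.

\paragraph{Consequences}
In the stated range $6\sqrt{\tau H}<1/2$. The second bound is thus at least $\tau H/4$ when $H\ge72^3$. For smaller $H$, the first bound is at least an absolute constant times $\tau H$. Comparison with \eqref{eq:upper} proves the remaining assertions. \qed

\subsection{Proof of Proposition \ref{prop:linear}}

Let $\Omega_0,\dots,\Omega_3$ be disjoint unit cubes and put $\delta=1/(3\sqrt{\pi_PN})\le1/3$. Let $P$ be uniform on $\Omega_0$. Let $Q_\pm$ be uniform within each cube, with masses
\[
\pi_P,\qquad\pi_P(1\pm\delta)/2,\qquad\pi_P(1\mp\delta)/2,\qquad1-2\pi_P.
\]
Both problems have class prior $\pi_P$ and $\Phi^*=\mathbf 1_{\Omega_0}$. Take $\Phi_k=\mathbf 1_{\Omega_0\cup\Omega_k}$ for $k=1,2$.

The zero classifier has infinite error. Every other classifier in the span of the candidates is a positive multiple of $v\Phi_1+(1-v)\Phi_2$ with $v\in[0,1]$. Its loss under $Q_\pm$ is $\log\big(\pi_P(3\pm(2v-1)\delta)/2\big)$. Under $Q_+$, its excess over the better candidate is
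\[
\log\Big(1+\frac{2v\delta}{3-\delta}\Big)\ge\frac{2v\delta}{3+\delta}\ge\frac{v\delta}2.
\]
By symmetry, its excess under $Q_-$ is at least $(1-v)\delta/2$. The divergence between the two laws of the data is
\[
N\pi_P\delta\log\frac{1+\delta}{1-\delta}\le3N\pi_P\delta^2=\frac13,
\]
so their total variation distance is at most $1/2$. Every data-dependent $v$ therefore satisfies $\E_+v+\E_-(1-v)\ge1/2$. One of the two expected excesses is then at least $\delta/8$. \qed

\subsection{Proof of Proposition \ref{prop:scale}}

Condition on $\hat\Phi$ and put $j=\lceil a_0n'/2\rceil$. By (F1), we may assume that
\[
Q(\hat\Phi>\hat s)\le V_{(j)}\le Q(\hat\Phi\ge\hat s),
\]
where $V_{(j)}$ is the $j$-th order statistic of $n'$ uniform variables. The multiplicative Chernoff bounds give
\[
\Pr(V_{(j)}<a_0/4)\le e^{-a_0n'/12},\qquad\Pr(V_{(j)}>3a_0/4)\le e^{-a_0n'/24}.
\]
On these two events we bound the squared error by $1$. Suppose now that neither occurs.

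Put $\phi=(\pi_P\hat\Phi/Q[\hat\Phi])^{1/2}$, $\phi^*=(\Phi^*)^{1/2}$ and $s=(\pi_P\hat s/Q[\hat\Phi])^{1/2}>0$. Then
\[
Q[(\phi-\phi^*)^2]=\pi_P\int\Big(\sqrt{f_{\hat\Phi}}-\sqrt{f_P}\Big)^2\le\pi_P\KL(f_P\|f_{\hat\Phi})=:\eta^2.
\]
If $s\ge1$, then $\phi-\phi^*\ge s-1$ on $\{\phi\ge s\}$. If $s<1$, then $\phi^*-\phi\ge1-s$ on $\{\Phi^*=1,\ \phi\le s\}$. Each of these sets has $Q$-mass at least $a_0/4$, so $|s-1|\le2\eta/\sqrt{a_0}$.

Pointwise, we have
\[
|\min\{\phi/s,1\}-\min\{\phi,1\}|\le|s-1|,\qquad|\min\{\phi,1\}-\phi^*|\le|\phi-\phi^*|.
\]
Since $\tilde\Phi^{1/2}=\min\{\phi/s,1\}$, the $L^2(Q)$ norm of $\tilde\Phi^{1/2}-\phi^*$ is at most $3\eta/\sqrt{a_0}$. Finally, $|\tilde\Phi-\Phi^*|\le2|\tilde\Phi^{1/2}-\phi^*|$, so $Q[(\tilde\Phi-\Phi^*)^2]\le36\eta^2/a_0$. Taking expectations completes the proof. \qed

\end{document}
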